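# Directed Graph Sampling Rates from Complex Eigenvalues via Gershgorin Disc Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Zhao and Cheung choose a sample set $T$ on an $N$-node directed graph by aligning the Gershgorin discs of the nonsymmetric matrix $M_T=L+\eta A_T$, where $L$ is the random-walk Laplacian and $A_T$ marks the samples. Their method avoids the complex eigenvalues $\lambda_i$ of $L$. We ask whether these eigenvalues nevertheless tell how far $K$ samples can push the discs. We prove that on every directed graph some $K$-set, computable in polynomial time, reaches the smallest real zero of the average characteristic polynomial, which depends on the graph only through the $\lambda_i$. This carries the selection principle of interlacing families over to polynomials that are not real-rooted. With $n(s)=\sum_i s/(s+\lambda_i)+Ns/\eta$, it follows that $\lceil 2n(s)\rceil$ samples reach alignment level $s$. We also show that $O(n(s))$ samples give reconstruction error at most $\|Lx\|/s$, in the maximum norm and in the stationary $\ell_2$ norm. No eigenvector condition number appears. On vertex-transitive directed graphs, the two stability bounds behind these estimates are optimal up to absolute constants.

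## 1. Introduction

A sampling theorem converts spectral information into a sufficient number of samples. On directed graphs, existing results take two forms. Bandlimited methods [2, 3] work with eigenvectors of a graph operator, and their stability depends on how well conditioned those eigenvectors are. Smoothness-based methods dispense with frequencies. In particular, Li, Zhao and Cheung [1] apply *Gershgorin disc alignment sampling* (GDAS) [4] to a sampled directed Laplacian. Their analysis does not say which alignment level a given budget can reach, and its link to the reconstruction error again involves an eigenvector condition number.

For symmetric matrices, questions of this kind are answered by restricted invertibility [5–7] and finite free convolution [8]: some choice is as good as the extreme root of an average characteristic polynomial. The proofs rest on real-rootedness, which already fails for the directed triangle.

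Parts of that theory survive for nonsymmetric M-matrices. Holtz [9] proved Newton's inequalities for them, Brändén and Huh [10] proved a Lorentzian property, and Fang and Ma [11, 12] showed that their multivariate characteristic polynomials are *ideal Gårding*. On the probabilistic side, Avena and Gaudillière [13] showed that the roots of a random spanning forest have the same mean hitting time from every node. That mean is taken over the forest, so it does not give a single set that serves all nodes.

This paper proves the selection principle and the accompanying root bound without symmetry, and derives sampling rates together with converses. To our knowledge, these are the first sampling guarantees for general directed graphs that depend on the eigenvalues alone. The Laplacian need not be diagonalizable.

## 2. Preliminaries

Consider a weighted directed graph on $\mathcal V=\{1,\dots,N\}$ with row-stochastic adjacency matrix $\bar W$. Self-loops are allowed. Let $L=I-\bar W$ have eigenvalues $\lambda_1,\dots,\lambda_N\in\mathbb C$, counted with algebraic multiplicity. For $T\subseteq\mathcal V$, let $A_T$ be the diagonal indicator matrix of $T$. We write $B_U$ for a principal submatrix, and $\le$ for the entrywise order.

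A *Z-matrix* is a real square matrix $B$ with nonpositive off-diagonal entries. It has a smallest real eigenvalue, denoted $\tau(B)$. We use three facts about Z-matrices. The first two are standard [15], and the third is due to Cohen [16].

* **(F1)** $\tau(B)$ is the supremum, over positive diagonal $S$, of the smallest Gershgorin left-end of $SBS^{-1}$. It is nondecreasing in each entry of $B$, and $\tau(B_U)\ge\tau(B)$.
* **(F2)** $\tau(B)>0$ if and only if $B^{-1}$ exists and is nonnegative. In that case $\det B>0$, $(B_U)^{-1}\le(B^{-1})_U$, and $B^{-1}$ is nonincreasing in the diagonal of $B$. By continuity, $\det B\ge0$ and $\operatorname{adj}B\ge0$ when $\tau(B)\ge0$.
* **(F3)** The function $z\mapsto\tau(B+\operatorname{diag}z)$ is concave.

Since $\tau(L)=0$, the matrix $G_q=(L+qI)^{-1}$ is nonnegative for $q>0$, and $qG_q\mathbf 1=\mathbf 1$.

## 3. Problem Formulation

### 3.1. Signal reconstruction

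Up to a positive scalar, the matrix whose discs are aligned in [1] is
$$M_T=L+\eta A_T,$$
where $\eta>0$ is their ratio $\delta/\rho$. By (F1), the alignment level available to $T$ is $\tau(M_T)$.

When $M_T$ is invertible, it also defines a reconstruction $\hat x=\eta M_T^{-1}A_Tx$, that of the partially absorbing random walk [17]. Each entry of $\hat x$ is a convex combination of the samples, and
$$x-\hat x=M_T^{-1}Lx. \tag{1}$$
Thus a bound on $\|M_T^{-1}\|$ controls the error by the graph shift variation $\|Lx\|$.

Such a bound also controls the E-optimality objective of [1]. Applying Cauchy–Schwarz to $\|M_Tx\|_2\le\eta\|A_Tx\|_2+\|Lx\|_2$ gives, for $\mu>0$,
$$\lambda_{\min}(A_T+\mu L^\top L)\ge\frac{\sigma_{\min}(M_T)^2}{\eta^2+1/\mu}. \tag{2}$$

### 3.2. Sampling budgets

For a target level $s>0$, define three budgets:

* $K_{\rm disc}(s)$ is the least $|T|$ with $\tau(M_T)\ge s$.
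* $K_\infty(s)$ is the least $|T|$ with $\|M_T^{-1}\|_\infty\le1/s$.
* $K_2(s)$ is the least $|T|$ with $\|M_T^{-1}\|_{\ell_2(\nu)}\le1/s$.

The last definition presumes a positive stationary distribution $\nu$, which exists on every strongly connected graph. For doubly stochastic $\bar W$ we take $\nu$ uniform, and the condition becomes $\sigma_{\min}(M_T)\ge s$.

We compare these budgets with the spectral quantities
$$g(s)=\frac1N\operatorname{tr}G_s,\qquad n(s)=Ns\Big(g(s)+\frac1\eta\Big)=\sum_{i=1}^N\frac{s}{s+\lambda_i}+\frac{Ns}{\eta}.$$
Both are real and positive. Since $g$ is nonincreasing,
$$n(cs)\le c\,n(s)\qquad(c\ge1). \tag{3}$$

## 4. The Proposed Method

### 4.1. The average characteristic polynomial

For $1\le K\le N$, average over all $K$-sets and expand in principal minors:
$$P_K(t)=\mathbb E_{|T|=K}\det(M_T-tI)=\sum_{j=0}^K\eta^j\,\frac{\binom Kj}{\binom Nj}\,e_{N-j}(\lambda_1-t,\dots,\lambda_N-t).$$
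Here $e_k$ is the $k$-th elementary symmetric polynomial. Although $P_K$ can have nonreal zeros, its smallest real zero behaves as in the symmetric theory.

**Proposition 1.** *Let $B$ be an $N\times N$ Z-matrix, $z\in\mathbb R^N$, and $\pi$ a uniformly random permutation of the coordinates. Then $t\mapsto\mathbb E\det(B+\operatorname{diag}(\pi z)-tI)$ has a real zero. Its smallest real zero $\theta(B,z)$ satisfies*
$$\min_\pi\tau(B+\operatorname{diag}(\pi z))\le\theta(B,z)\le\max_\pi\tau(B+\operatorname{diag}(\pi z)).$$
*In particular, $P_K$ has a smallest real zero $\theta_K$. Algorithm 1 below returns a $K$-set $T$ with $\tau(M_T)\ge\theta_K$.*

The proof is in Appendix A.

### 4.2. Analysis of the sampling rate

We first bound the zero by the trace of an inverse.

**Proposition 2.** *Let $B$ be an $N\times N$ Z-matrix with $\tau(B)>0$, and put $g=\frac1N\operatorname{tr}B^{-1}$. If*
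$$1+gz_i>0\ \text{ for all } i,\qquad \sum_{i=1}^N\frac1{1+gz_i}\le N, \tag{4}$$
*then $\theta(B,z)>0$. Consequently, if $z$ has $K$ entries equal to $\eta$ and the rest zero, then*
$$\theta(B,z)>\frac{K}{\operatorname{tr}B^{-1}+N/\eta}. \tag{5}$$

The proof is in Appendix B. For symmetric $B$, the statement follows from the $R$-transform inequality of [8]. Taking $B=L+qI$ gives, on every directed graph,
$$\max_{|T|=K}\tau(M_T)\ge\theta_K>q\Big(\frac K{n(q)}-1\Big)\qquad\text{for all }q>0. \tag{6}$$

A large value of $\tau(M_T)$ does not by itself make $M_T^{-1}$ small, as Section 5 shows. A budget of the same order nevertheless suffices.

**Proposition 3.** *Each of the following holds whenever its right-hand side is at most $N$.*

1. *On every directed graph, $K_{\rm disc}(s)\le\lceil2n(s)\rceil$.*
2. *If there is a positive stationary distribution, then $K_2(s)\le\lceil\frac{16}3n(s)\rceil$.*
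3. *On every directed graph, $K_\infty(s)\le16\,n(s)$.*

The proof is in Appendix C. For doubly stochastic $\bar W$, part 2 and (2) bound the objective of [1] below by $s^2/(\eta^2+1/\mu)$, with no condition number.

The next result shows that $n(s)$ is the correct rate on homogeneous graphs.

**Proposition 4.** *Suppose the weighted graph is strongly connected and vertex-transitive. Then:*

1. *$K_2(s)\ge n(s)/4$ and $K_\infty(s)\ge n(s)/4$.*
2. *If $L$ is symmetric, then $K_{\rm disc}(s)\ge n(q)\,s/(q+s)$ for all $q>0$.*
3. *In general, $K_{\rm disc}(s)\ge\dfrac{n(s)\ln2}{1+\ln(1+\eta g(s))}$.*

The proof is in Appendix D.

### 4.3. Sampling algorithm

For disjoint $T,F\subseteq\mathcal V$ with $0\le K-|T|\le|F|$, let $\theta[T,F]$ be the smallest real zero of
$$\sum_{J\subseteq F,\ |J|=K-|T|}\det(M_{T\cup J}-tI). \tag{7}$$
Appendix A shows that this zero exists. If the size condition fails, put $\theta[T,F]=-\infty$.

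> **Algorithm 1.** *Input:* $L,\eta,K$. *Output:* a sample set $T$.
>
> 1. Set $T=\emptyset$.
> 2. For $i=1,\dots,N$: put $F=\{i+1,\dots,N\}$, and add $i$ to $T$ if $\theta[T\cup\{i\},F]\ge\theta[T,F]$.
> 3. Return $T$.

By linearity in the rows, (7) is the coefficient of $y^{K-|T|}$ in
$$\det\big[(I+yA_F)(M_T-tI)+y\eta A_F\big].$$
This determinant has degree at most $N$ in each of $y$ and $t$, so it can be computed by interpolation. Real zeros of rational polynomials can be compared exactly in polynomial time. The algorithm is therefore deterministic and polynomial-time for rational input, though much slower than GDAS. It applies unchanged with any Z-matrix in place of $L$.

## 5. Examples

**De Bruijn graphs.** Take the binary de Bruijn graph on $N=2^k$ nodes, with $k\ge2$ and $K<N$. Then $\bar W^k=\mathbf 1\mathbf 1^\top/N$, so $L$ has eigenvalues $0,1,\dots,1$ and is not diagonalizable. The complete graph with loops has the same spectrum and hence the same $P_K$. All its $K$-sets are equivalent, and a rank-one calculation gives
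$$\theta_K=\tfrac12\Big(1+\eta-\sqrt{(1+\eta)^2-4\eta K/N}\Big).$$
Thus, at every budget, this graph of out-degree two can be aligned at least as far as the complete graph.

**Directed cycles.** Every $K$-set satisfies
$$\det(M_T-tI)=(1+\eta-t)^K(1-t)^{N-K}-1,$$
so Proposition 1 holds with equality. Fix $\eta$, and let $K\to\infty$ with $K/N\to0$. Then $s=\theta_K\sim(K/N)\ln(1+\eta)$ and $g(s)\to1$. Hence the logarithm in Proposition 4 is necessary.

Here $\tau$ does not depend on where the samples are placed. Consecutive samples give $\|M_T^{-1}\|_\infty\ge N-K$, whereas Proposition 3 supplies a set with $\|M_T^{-1}\|_\infty=O(N/K)$.

**Tori.** On the undirected torus $\mathbb Z_m^3$, we have $g(q)\to g_*$ as $q\to0$ and $Nq\to\infty$, where $g_*$ is the Green function of $\mathbb Z^3$ at the origin. Let $s\to0$ with $Ns\to\infty$. Apply (6) with $1/N\ll q\ll s$, and Proposition 4(2) with $s\ll q\ll1$. Together they give
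$$K_{\rm disc}(s)\sim Ns\,(g_*+1/\eta).$$
So (6) is asymptotically exact, including its constant.

**In-stars.** Let every node $v\ne1$ point only to node 1, and let node 1 point to node 2. The eigenvalues are $0,2,1,\dots,1$, so $n(s)\le1+Ns(1+1/\eta)$. The test vector with $x_1=1$ and $x_v=1/(1+\eta(A_T)_{vv})$ for $v\neq1$ gives
$$\sigma_{\min}(M_T)\le(1+\eta)/\sqrt{N-|T|}.$$
Adding arcs of tiny weight makes the graph strongly connected and changes both bounds arbitrarily little. Hence the weight $\nu$ in Proposition 3(2) cannot be dropped.

Moreover, $T=\{1\}$ reaches a level $s>0$ independent of $N$, although $n(s)$ has order $N$. So Proposition 4 fails without a homogeneity assumption.

## 6. Conclusion

The complex eigenvalues of a directed Laplacian guarantee an alignment level for every budget. The same eigenvalues give a sufficient rate $n(s)$ for stable inversion of $M_T$, and this rate is necessary, up to constants, on vertex-transitive graphs. The optimality statements concern $M_T$; we do not claim that (2) is tight for the E-optimality objective. Whether the level $\theta_K$ can be reached in nearly linear time remains open.

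## Appendix A. Proof of Proposition 1

Call a real polynomial $f(z_1,\dots,z_N)$ *monic* if it is affine in each variable and the coefficient of $z_1\cdots z_N$ is 1. Call a monic $f$ *admissible* if $t\mapsto f(z-t\mathbf 1)$ has a real zero for every $z$, and its smallest real zero $\tau_f(z)$ is concave and nondecreasing in $z$.

These are the monic multi-affine ideal Gårding polynomials of Fang and Ma, who develop the closure properties of the class in [11, 12]. We prove directly the properties we need, because the same argument gives the comparison of zeros in Lemmas 3 and 4. Averaging over one swap at a time is borrowed from the theory of stable polynomials [14, 18].

For admissible $f$ we have $\tau_f(z+t\mathbf 1)=\tau_f(z)+t$, so $\tau_f$ is 1-Lipschitz in the maximum norm. The set $\Omega_f=\{\tau_f>0\}$ is open, convex and upward closed. The polynomial $f$ is positive on $\Omega_f$ and vanishes on its boundary.

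Suppose a monic $f$ is nonnegative on $z+\mathbb R_{\ge0}^N$. Letting $t\to\infty$ in $f(z+t\mathbf 1_S)$ shows that every mixed derivative $\partial_Sf(z)$ is nonnegative. Taylor expansion then gives
$$\partial_Sf(z+\varepsilon\mathbf 1)\ge\varepsilon^{N-|S|}\qquad(\varepsilon>0). \tag{8}$$
In particular, if $f$ is admissible, all $\partial_Sf$ are positive on $\Omega_f$.

**Lemma 1.** *If admissible polynomials $f_k$ converge coefficientwise to $f$, then $f$ is admissible and $\tau_{f_k}\to\tau_f$ pointwise.*

*Proof.* The numbers $\tau_{f_k}(0)$ are bounded, since they are zeros of polynomials with bounded coefficients and leading coefficient $\pm1$. By Arzelà–Ascoli, every subsequence of $(\tau_{f_k})$ has a further subsequence converging to a concave nondecreasing function $\phi$. It satisfies $f(z-\phi(z)\mathbf 1)=0$.

If $t<t'<\phi(z)$, then $z-t'\mathbf 1\in\Omega_{f_k}$ eventually along that subsequence. Hence $f\ge0$ on $z-t'\mathbf 1+\mathbb R^N_{\ge0}$, and (8) gives $f(z-t\mathbf 1)>0$. So $\phi(z)$ is the smallest real zero, and all subsequential limits agree. ∎

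**Lemma 2.** *Let $f(z_1,w)=z_1d(w)+e(w)$ be admissible. Then $d$ is admissible,*
$$\Omega_f=\{(z_1,w):w\in\Omega_d,\ f(z_1,w)>0\},$$
*and $f/d$ is concave and nondecreasing on $\mathbb R\times\Omega_d$.*

For $N=1$ we use the convention $d=1$, $\Omega_d=\mathbb R^0$, and there is nothing to prove.

*Proof.* Let $N\ge2$. The derivative of $f$ in all variables except $z_2$ has the form $z_2+c$ and is positive on $\Omega_f$. Thus $\tau_f(z)\le z_2+c$. Therefore $\phi(w)=\lim_{z_1\to\infty}\tau_f(z_1,w)$ is finite, concave and nondecreasing.

Divide $f(z-\tau_f(z)\mathbf 1)=0$ by $z_1$ and let $z_1\to\infty$. This gives $d(w-\phi(w)\mathbf 1)=0$. If $t<\phi(w)$, then $z-t\mathbf 1\in\Omega_f$ for large $z_1$, so $d(w-t\mathbf 1)>0$. Hence $\phi=\tau_d$, and $\Omega_d$ is the projection of $\Omega_f$.

The fibre of $\Omega_f$ over $w\in\Omega_d$ is an open half-line on which $f>0$, and $f$ vanishes at its endpoint. So $\Omega_f$ is the strict epigraph of $-e/d$. Since $\Omega_f$ is convex and upward closed, $e/d$ is concave and nondecreasing. ∎

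**Lemma 3.** *Let $f$ be admissible, and let $f^*$ be obtained by exchanging $z_1$ and $z_2$. Then $h=(f+f^*)/2$ is admissible, and*
$$\min(\tau_f,\tau_{f^*})\le\tau_h\le\max(\tau_f,\tau_{f^*}).$$

*Proof.* Write $z=(z_1,z_2,w)$ and $d=\partial_1\partial_2f$. For $w\in\Omega_d$, write
$$f=d\,\big[(z_1+a)(z_2+b)-\kappa\big],$$
where $a,b,\kappa$ depend on $w$. Lemma 2, applied to $\partial_2f=d(z_1+a)$ and $\partial_1f=d(z_2+b)$, shows that $a$ and $b$ are concave and nondecreasing. So is $m=(a+b)/2$.

Two applications of Lemma 2 give $\Omega_f=\{w\in\Omega_d,\ z_2+b>0,\ f>0\}$. If $\kappa(w)<0$, this set would contain a point with $z_1+a=0$, contradicting $\partial_2f>0$. Thus $\kappa\ge0$, and $f>0$ forces $z_1+a$ and $z_2+b$ to have the same sign.

Put $U=\{w\in\Omega_d,\ z_1+z_2+2m>0\}$. Then $\Omega_f=U\cap\{f>0\}$ and $\Omega_{f^*}=U\cap\{f^*>0\}$. The open set $\Gamma=U\cap\{h>0\}$ therefore satisfies
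$$\Omega_f\cap\Omega_{f^*}\subseteq\Gamma\subseteq\Omega_f\cup\Omega_{f^*}. \tag{9}$$

*The set $\Gamma$ is convex and upward closed.* With $R=\sqrt{\kappa+(a-b)^2/4}$, we have
$$h=d\,\big[(z_1+m)(z_2+m)-R^2\big].$$
Let $\ell=m-R$. Since $h=f$ when $z_1=z_2$, a point $(x,x,w)$ with $w\in\Omega_d$ lies in $\Omega_f$ exactly when $x+\ell(w)>0$. Hence $\ell$ is concave and nondecreasing. Now
$$\Gamma=\big\{w\in\Omega_d,\ z_1+m>0,\ z_2+m>0,\ \psi(z_1,z_2,m(w))+\ell(w)>0\big\},$$
where $\psi(x,y,m)=\sqrt{(x+m)(y+m)}-m$. On $\{x+m>0,\ y+m>0\}$, the function $\psi$ is concave and nondecreasing in each argument. For the argument $m$, monotonicity is the AM–GM inequality. The claim follows by composition.

*The polynomial $h$ vanishes on the boundary of $\Gamma$.* Let $z\in\overline\Gamma$ with $h(z)>0$. By symmetry, assume $f(z)>0$. Points of $\Gamma$ near $z$ lie in $U\cap\{f>0\}=\Omega_f$, so $z\in\overline{\Omega_f}$. Since $f(z)\neq0$, we get $z\in\Omega_f\subseteq U$. Hence $z\in\Gamma$.

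It follows that $\sup\{t:z-t\mathbf 1\in\Gamma\}$, which is finite by (9), is the smallest real zero of $h(z-t\mathbf 1)$. It is concave and nondecreasing in $z$, and (9) gives the stated bounds. ∎

**Lemma 4.** *Let $f$ be admissible, and let $f_F(z)$ be the average of $f(\pi z)$ over the permutations $\pi$ of a set $F$ of coordinates. Then $f_F$ is admissible, and*
$$\min_\pi\tau_f(\pi z)\le\tau_{f_F}(z)\le\max_\pi\tau_f(\pi z).$$

*Proof.* Averaging over one transposition is an orthogonal projection on the space of coefficients. Cyclic products of finitely many orthogonal projections converge to the projection onto their common fixed space [19]. Cycling through the transpositions of $F$ therefore produces a sequence converging to $f_F$. By Lemma 3 and induction, every term is admissible and satisfies the two bounds. Lemma 1 passes both conclusions to the limit. ∎

*Proof of Proposition 1.* By (F1) and (F3), $f(z)=\det(B+\operatorname{diag}z)$ is admissible, with $\tau_f(z)=\tau(B+\operatorname{diag}z)$. Lemma 4 with $F=\mathcal V$ gives the first assertion.

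For the algorithm, take $B=L$. Then $\theta[T,F]=\tau_{f_F}(\eta\mathbf 1_{T\cup J})$ for any $J$ appearing in (7). Let $F=\{i+1,\dots,N\}$ and $F'=F\cup\{i\}$. Since $f_{F'}=(f_F)_{F'}$, Lemma 4 applied to $f_F$ gives
$$\theta[T,F']\le\max\{\theta[T\cup\{i\},F],\ \theta[T,F]\}.$$
So the current value never decreases. It starts at $\theta[\emptyset,\mathcal V]=\theta_K$ and ends at $\theta[T,\emptyset]=\tau(M_T)$, with $|T|=K$. ∎

## Appendix B. Proof of Proposition 2

The argument follows the barrier and pinching scheme of [8], with Lemma 2 replacing real-rootedness. Let $\bar f$ be the full symmetrization of $\det(B+\operatorname{diag}z)$. Put
$$p(x)=\bar f(x\mathbf 1)=\det(B+xI),\qquad\alpha=\frac{p(0)}{p'(0)}=\frac1{Ng}.$$
For $0\le j<N$, the polynomial $f_j=\partial_1\cdots\partial_j\bar f$ is admissible by Lemmas 4 and 2. By symmetry,
$$p^{(j)}(x)=\frac{N!}{(N-j)!}\,f_j(x\mathbf 1).$$

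**Lemma 5.** *For $0\le j<N$ and $x\ge-j\alpha$, we have $p^{(j)}(x)>0$.*

*Proof.* By admissibility, $p^{(j)}$ has a largest real zero $a_j$. On $(a_j,\infty)$, all of $p^{(j)},\dots,p^{(N)}$ are positive by (8), and $r_j=p^{(j)}/p^{(j+1)}$ is concave by Lemma 2. Put $x_j=-j\alpha$. We show by induction that
$$x_j>a_j\quad\text{and}\quad r_j(x_j)\ge\alpha.$$
This holds for $j=0$. Suppose it holds for some $j\le N-2$.

On $(a_j,\infty)$ we have $r_j'=1-r_j/r_{j+1}<1$, and $r_j\to0$ at $a_j$. Hence $x_j-a_j>r_j(x_j)\ge\alpha$, which gives $x_{j+1}>a_j\ge a_{j+1}$. By concavity,
$$\alpha\le r_j(x_j)\le r_j(x_{j+1})+\alpha r_j'(x_{j+1})=\alpha+r_j(x_{j+1})\Big(1-\frac{\alpha}{r_{j+1}(x_{j+1})}\Big).$$
Since $r_j(x_{j+1})>0$, this gives $r_{j+1}(x_{j+1})\ge\alpha$. ∎

*Proof of Proposition 2.* Substitute $u_i=1/(1+gz_i)$, so that $z_i=(1-u_i)/(gu_i)$. Then $Q(u)=u_1\cdots u_N\,\bar f(z)$ extends to a symmetric multi-affine polynomial in $u$. We show that $Q>0$ on every simplex $\{u\ge0,\ \sum_iu_i=\sigma\}$ with $0<\sigma\le N$, using an extremal argument found in Hoeffding [20].

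Choose a minimizer with as many zero coordinates as possible. Suppose two positive coordinates differ, say $u_1\ne u_2$. With their sum and the other coordinates fixed, $Q=c_0+c_1u_1u_2$. Stationarity forces $c_1=0$. We can then move one of the two coordinates to zero without changing $Q$, a contradiction.

So the minimizer has $j<N$ zeros, and its other coordinates equal $v=\sigma/(N-j)$. At this point,
$$Q=g^{-j}v^{N-j}f_j(x\mathbf 1),\qquad x=\frac{1/v-1}{g}\ge-j\alpha.$$
This is positive by Lemma 5. Thus (4) implies $\bar f(z)>0$. Condition (4) is preserved by adding $t\mathbf 1$ with $t\ge0$, so $\theta(B,z)>0$.

For (5), put $\beta=K/N$ and $r=\beta\eta/(1+g\eta)$, so that $gr<1$. For the vector $z-r\mathbf 1$, condition (4) reads
$$\beta\,\frac{\eta-r}{1+g(\eta-r)}\ge(1-\beta)\,\frac r{1-gr}.$$
Clearing denominators gives $\beta\eta\ge r(1+g\eta-gr)$, which holds. Hence $\theta(B,z)>r$. ∎

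## Appendix C. Proof of Proposition 3

Part 3 uses a finite-$\eta$ version of the random forest roots of [13].

**Lemma 6.** *Let $\emptyset\ne U\subseteq\mathcal V$ and $0<q\le r<\eta$. There is a random set $J\subseteq U$ such that $X=(M_J)_U$ always satisfies $\tau(X)>0$, and*
$$\mathbb E\,X^{-1}\mathbf 1\le\frac1r\mathbf 1,\qquad\Pr(v\in J)\le r\Big((G_q)_{vv}+\frac1\eta\Big).$$

*Proof.* Include each node of $U$ independently with probability $r/\eta$. Reweight this law by $\det X/\det Y$, where $Y=L_U+rI$.

Both $\det X$ and $\operatorname{adj}X$ are nonnegative and multi-affine in the diagonal of $X$. Under the independent law, their means are $\det Y$ and $\operatorname{adj}Y$. So the reweighted law is a probability distribution, is supported on invertible $X$, and satisfies $\mathbb EX^{-1}\le Y^{-1}$. Since $Y\mathbf 1\ge r\mathbf 1$, the first bound follows. Finally,
$$\Pr(v\in J)=\frac r\eta\big(1+(\eta-r)(Y^{-1})_{vv}\big),$$
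and $(Y^{-1})_{vv}\le(G_q)_{vv}$ by (F2). ∎

*Proof of part 1.* Take $q=s$ in (6). ∎

*Proof of part 2.* Let $D=\operatorname{diag}\nu$. The matrix $DL+L^\top D$ is an undirected Laplacian. Replace $L$ by $D^{1/2}LD^{-1/2}$, a Z-matrix with the same spectrum. We may then work in the Euclidean norm and assume $L+L^\top\succeq0$.

Put $q=2s$ and $G=(L+qI)^{-1}$. Then
$$G+G^\top=G^\top(2qI+L+L^\top)G\succeq2q\,G^\top G.$$
Hence $\|G\|_2\le1/q$ and $\|G\|_F^2\le\operatorname{tr}G/q$.

Couple the graph to its reversal through the Z-matrix
$$\widehat L=\begin{pmatrix}L&-sI\\-sI&L^\top\end{pmatrix},\qquad B=\widehat L+qI.$$
The Neumann series for $B^{-1}$ in powers of $s$ converges and is nonnegative, so $\tau(B)>0$. It also gives
$$\operatorname{tr}B^{-1}=\sum_{k\ge0}s^{2k}\Big(\operatorname{tr}\big[(GG^\top)^kG\big]+\operatorname{tr}\big[(G^\top G)^kG^\top\big]\Big)\le\frac83\operatorname{tr}G.$$
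Here, for $k\ge1$, each trace is at most $\|G\|_2^{2k-1}\|G\|_F^2\le q^{-2k}\operatorname{tr}G$.

Let $K=\lceil\frac{16}3n(s)\rceil$. By (3),
$$K\ge\tfrac83n(q)\ge q\,(\operatorname{tr}B^{-1}+2N/\eta).$$
Propositions 1 and 2, in dimension $2N$, give a $K$-set $\widehat T$ with $\tau(\widehat L+\eta A_{\widehat T})>0$. Let $T$ consist of the nodes with at least one copy in $\widehat T$, so $|T|\le K$. By (F1),
$$\begin{pmatrix}M_T&-s'I\\-s'I&M_T^\top\end{pmatrix}$$
is invertible for all $0\le s'\le s$. If such an $s'$ were a singular value of $M_T$, its right and left singular vectors would form a null vector of this matrix. Hence $\sigma_{\min}(M_T)>s$. ∎

*Proof of part 3.* Put $q=8s$. The hypothesis $16n(s)\le N$ implies $q<\eta$. Let $r_j=2^jq$ and $U_0=\mathcal V$.

While $U_j\ne\emptyset$, draw $J_j\subseteq U_j$ from Lemma 6 with $r=r_j$. If $r_j\ge\eta$, take $J_j=U_j$ instead. Define
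$$X_j=(M_{J_j})_{U_j},\qquad h_j=X_j^{-1}\mathbf 1,\qquad U_{j+1}=\{v\in U_j:h_j(v)>4/r_j\}.$$
At the first $j$ with $r_j\ge\eta$, we have $h_j\le1/\eta\le4/r_j$. So the process terminates. Let $T=\bigcup_jJ_j$.

Markov's inequality, applied conditionally at each step, gives $\Pr(v\in U_j)\le4^{-j}$. The inclusion bound of Lemma 6 holds trivially when $r_j\ge\eta$. Therefore
$$\mathbb E|T|\le\sum_{j\ge0}4^{-j}2^jn(q)=2n(q)\le16\,n(s).$$
Fix an outcome with $|T|\le16n(s)$.

Since $T\supseteq J_0$, we have $\tau(M_T)>0$. Put $H=M_T^{-1}\mathbf 1\ge0$ and $b_j=\max_{v\notin U_j}H(v)$, with the maximum of an empty set taken as 0. We have $M_{J_j}(H-b_j\mathbf 1)\le M_TH=\mathbf 1$. Since $H-b_j\mathbf 1\le0$ outside $U_j$, and off-diagonal entries are nonpositive, restriction gives
$$X_j\,(H-b_j\mathbf 1)|_{U_j}\le\mathbf 1.$$
Thus $H\le b_j+h_j$ on $U_j$, and so $b_{j+1}\le b_j+4/r_j$. Summing,
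$$\|M_T^{-1}\|_\infty=\max_vH(v)\le8/q=1/s.\qquad∎$$

## Appendix D. Proof of Proposition 4

By transitivity, $\bar W$ is doubly stochastic. Hence $\mathbf 1^\top G_q=\mathbf 1^\top/q$ and $L+L^\top\succeq0$. Also $(G_q)_{vv}=g(q)$ for all $v$. Fix $T$, and write $M=M_T$ and $K=|T|$.

*Proof of parts 1 and 2.* Let $u=q(M+qI)^{-1}\mathbf 1\ge0$, and let $\bar u$ be the mean of its entries. Then
$$\mathbf 1-u=\eta G_qA_Tu.$$
For $v\in T$ this gives $1-u_v\ge\eta g(q)u_v$, so $u_v\le1/(1+\eta g(q))$. Summing the identity over all nodes gives
$$N(1-\bar u)=\frac\eta q\sum_{v\in T}u_v\le\frac{KN}{n(q)}.$$
Thus $K\ge n(q)(1-\bar u)$. We apply this in three cases.

* If $\sigma_{\min}(M)\ge s$, take $q=s$. Since $M+M^\top\succeq0$, we have $\sigma_{\min}(M+sI)\ge\sqrt2\,s$. So $\bar u\le1/\sqrt2<3/4$.
* If $\|M^{-1}\|_\infty\le1/s$, take $q=s/2$. Then $u\le qM^{-1}\mathbf 1\le\frac12\mathbf 1$, and (3) gives $K\ge n(s)/4$.
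* If $L$ is symmetric and $\tau(M)\ge s$, then $\bar u\le q/(q+s)$. ∎

*Proof of part 3.* Suppose $\tau(M)\ge s$, and write $g=g(s)$. Since $M$ is irreducible, it has a positive eigenvector $u$ with $Mu\ge su$.

Run the Markov chain $(\xi_t)$ with generator $-L$ until an independent exponential time $\zeta$ of rate $s$. Let $\ell_v$ be the time spent at $v$, and let $I_v$ indicate a visit to $v$. The Feynman–Kac formula gives
$$u(x)\ge2s\big[(M+sI)^{-1}u\big](x)=2\,\mathbb E_x\Big[u(\xi_\zeta)\prod_{v\in T}e^{-\eta\ell_v}\Big]. \tag{10}$$
We have $\Pr_x(I_v=1)=(G_s)_{xv}/g$. Given $I_v=1$, the time $\ell_v$ is exponential with mean $g$, so $e^{-\eta\ell_v}$ has mean $1/(1+\eta g)$.

We claim that replacing the factors $e^{-\eta\ell_v}$ by $(1+\eta g)^{-I_v}$, one at a time, never increases the expectation in (10). Fix $v$, and let $Y$ be the product of all the other factors, including $u(\xi_\zeta)$. Nothing changes on $\{I_v=0\}$.

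Given $I_v=1$, the path splits into independent pieces: an initial part, a geometric number $k$ of sojourns at $v$, the $k-1$ excursions between them, and a final part. Given $k$, the variables $e^{-\eta\ell_v}$ and $Y$ are independent. Both conditional means are nonincreasing in $k$, because inserting a sojourn and an excursion cannot increase either variable. By Chebyshev's association inequality, the two variables are nonnegatively correlated given $I_v=1$. This proves the claim.

After all replacements, Jensen's inequality gives
$$\ln u(x)\ge\ln2+(sG_s\ln u)(x)-\frac{\ln(1+\eta g)}g\sum_{v\in T}(G_s)_{xv}.$$
Sum over $x$. The terms involving $\ln u$ cancel, leaving
$$K\ge\frac{Nsg\ln2}{\ln(1+\eta g)}.$$
With $y=\eta g$, we have $Nsg=n(s)\,y/(1+y)$ and $\frac{1+y}y\ln(1+y)\le1+\ln(1+y)$. The stated bound follows. ∎
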